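\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\TB}{\mathcal{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\TZ}{\mathcal{Z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\allowdisplaybreaks

\begin{document}

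\begin{frontmatter}
\title{Optimal Stochastic Trace and Diagonal Estimators for Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately $K$ tensor-vector queries determine the trace and the diagonal of a tensor of order $N$ and mode size $d$. For the estimators of Verma, Pratap and Kang, the variance contributed by an off-diagonal entry is of order $1/K$. We give unbiased, non-adaptive estimators for which an entry with $r$ distinct indices contributes at order $K^{-(r-1)}$. Their variance is never larger, and on tensors with evenly spread entries it is smaller by a factor of about $K^{N-2}$. We then prove that these estimators are optimal among all algorithms, including adaptive, nonlinear and biased ones. When $K$ divides $d$ and $K\le d/N^2$, the upper and lower bounds agree exactly, for every $r$ at once. The lower bound rests on a sharp extension of the Welch bound from matrices to tensors.
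\end{abstract}
\end{frontmatter}

\section{Introduction}

A matrix that is available only through matrix-vector products can be probed with random sign vectors to estimate its trace~\cite{hutchinson} and its diagonal~\cite{bekas}. Verma, Pratap and Kang~\cite{vpk} carried this method over to tensors. In their model, a tensor $\TA\in\R^{d\times\cdots\times d}$ of order $N$ is hidden. A query consists of vectors $\x^{(1)},\dots,\x^{(N-1)}\in\R^d$, and its answer is the vector with entries
\begin{equation}\label{eq:query}
\TA(\x^{(1)},\dots,\x^{(N-1)})_i=\sum_{j_1,\dots,j_{N-1}}a_{j_1,\dots,j_{N-1},i}\,x^{(1)}_{j_1}\cdots x^{(N-1)}_{j_{N-1}},\qquad i\in[d].
\end{equation}
The targets are $\diag(\TA)=(a_{i,\dots,i})_{i\in[d]}$ and $\tr(\TA)=\sum_i a_{i,\dots,i}$. Write $\TA^{\off}$ for the off-diagonal part of $\TA$, a subscript $i$ for the slice whose last index is $i$, and $*$ for the entrywise product. Their variances are smallest for Rademacher vectors, where the result is as follows.

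\begin{theorem}[\textbf{Verma, Pratap and Kang}~{\cite[Theorems 12 and 17, Corollaries 13 and 18]{vpk}}]\label{thm:vpk}
Let $\g^{(1)},\dots,\g^{(N-1)}$ be independent Rademacher vectors and let $\g=\g^{(1)}*\cdots*\g^{(N-1)}$. Let $\bar\y$ be the mean of $K$ independent copies of $\g*\TA(\g^{(1)},\dots,\g^{(N-1)})$, and let $\bar X=\sum_i\bar y_i$. Then $E[\bar\y]=\diag(\TA)$, $E[\bar X]=\tr(\TA)$, and
\[
\Var(\bar y_i)=\frac1K\|\TA_i^{\off}\|_F^2,\qquad \Var(\bar X)\le\frac2K\|\TA^{\off}\|_F^2 .
\]
\end{theorem}

The first open question in~\cite{vpk} asks for better upper bounds on the number of queries and for lower bounds. We provide both. The answer depends on a feature that matrices lack: an off-diagonal position of a tensor can have anywhere from $2$ to $N$ distinct indices. Let $\TA^{[r]}$ be the part of $\TA$ on the positions with exactly $r$ distinct indices, so that $\TA^{\off}=\TA^{[2]}+\cdots+\TA^{[N]}$. When $d\gg N^2$, almost all positions belong to $\TA^{[N]}$. For the Laplacian tensor of an $N$-uniform hypergraph~\cite{qi}, one has $\TA^{\off}=\TA^{[N]}$ exactly. Our contributions are the following.

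\medskip
\noindent$\bullet$ \textbf{Contribution 1:} We give estimators that use $K$ dependent queries and converge faster.

\begin{definition}\label{def:est}
Let $1\le K\le d$, and fix $n_1,\dots,n_K\in\{\lfloor d/K\rfloor,\lceil d/K\rceil\}$ with sum $d$. Draw a uniformly random partition of $[d]$ into blocks $C_1,\dots,C_K$ of these sizes. Independently, draw $\g^{(1)},\dots,\g^{(N-1)}$ and form $\g$ as in Theorem~\ref{thm:vpk}. The diagonal and trace estimators are
\begin{equation}\label{eq:est}
\y:=\sum_{k=1}^K\g*\one_{C_k}*\TA\big(\g^{(1)}*\one_{C_k},\dots,\g^{(N-1)}*\one_{C_k}\big),
\qquad X:=\sum_{i=1}^d y_i .
\end{equation}
\end{definition}

Theorems~\ref{thm:diag} and~\ref{thm:trace} show that both are unbiased and that
\begin{equation}\label{eq:intro}
\Var(y_i)=\sum_{r=2}^N\rho_r\|\TA_i^{[r]}\|_F^2,\qquad
\Var(X)\le 2\rho_2\|\TA^{[2]}\|_F^2+\sum_{r=3}^N\rho_r\|\TA^{[r]}\|_F^2,
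\end{equation}
with explicit coefficients $\rho_r\le K^{-(r-1)}$. The variances are at most those of $\bar y_i$ and $\bar X$ on every tensor. When $\TA^{\off}=\TA^{[N]}$, the dependence of the query count on the accuracy $\epsilon$ improves from $\epsilon^{-2}$ to $\epsilon^{-2/(N-1)}$.

\medskip
\noindent$\bullet$ \textbf{Contribution 2:} We prove that none of the coefficients in~\eqref{eq:intro} can be lowered, even at the price of raising all the others.

\begin{theorem}\label{thm:main}
Let $K$ divide $d$, let $K\le d/N^2$, and let $c_2,\dots,c_N\ge0$. In this case
\[
\rho_r=\prod_{l=1}^{r-1}\frac{d/K-l}{d-l}.
\]
There is a $K$-query algorithm whose output $\hat\y$ satisfies
\[
E\|\hat\y-\diag(\TA)\|_2^2\le\sum_{r=2}^Nc_r\|\TA^{[r]}\|_F^2\qquad\text{for every }\TA
\]
if and only if $c_r\ge\rho_r$ for all $r$. There is a $K$-query algorithm whose mean squared error for $\tr(\TA)$ obeys the same bound if and only if $c_2\ge2\rho_2$ and $c_r\ge\rho_r$ for all $r\ge3$.
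\end{theorem}

The algorithms here may be adaptive, nonlinear and biased. Without the divisibility assumption, our upper and lower bounds on $c_r$ differ by a factor of at most $1+r^2K^2/d^2$. The case $r=2$ shows that the rate $1/K$ cannot be improved uniformly over all tensors; the entries with two distinct indices are the only obstruction. Theorem~\ref{thm:complexity} gives matching bounds on the number of queries for relative error $\epsilon$ at constant failure probability.

\medskip
\noindent$\bullet$ \textbf{Contribution 3:} We prove the extremal inequality behind the lower bounds (Theorem~\ref{thm:welch}). Consider tensors of order $r$ and rank at most $K$ with all diagonal entries equal to one, where $K$ divides $d$ and $K\le d/r^2$. Their sum of squares over the positions with pairwise distinct indices is minimized by a direct sum of $K$ equal all-ones blocks.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:analysis} analyses the estimators and proves their optimality. Section~\ref{sec:compare} quantifies the gain on dense tensors, and Section~\ref{sec:conclusion} lists what remains open.

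\section{Related Work}\label{sec:related}

For matrices, sample bounds for the estimators of~\cite{hutchinson,bekas} appear in~\cite{avron,dharangutte}, among other places. Hutch++~\cite{hutchpp} obtains a faster rate for positive semidefinite matrices by removing a low-rank part. Wimmer, Wu and Zhang~\cite{wimmer} found the smallest worst-case variance of a linear, non-adaptive, unbiased trace estimator based on quadratic form queries. They also proved lower bounds of the right order for adaptive estimators in that model.

For the trace and diagonal of a higher-order tensor, the bounds of~\cite{vpk} are the best we know of. Other work involving tensors uses structured random vectors to estimate the trace of a \emph{matrix}~\cite{bk,bko,kps}, or estimates the Frobenius norm of a tensor~\cite{csx}. Those are different targets.

Restricting random sign vectors to the blocks of a partition is a known device for matrices, called stochastic probing or dilution; see Frommer, Rinelli and Schweitzer~\cite{frs} and their references. There the partition is chosen from a known sparsity pattern. On a matrix, a random partition gains only the factor $(d-K)/(d-1)$ when $K$ divides $d$. Random colourings were used by Pagh and Tsourakakis~\cite{pagh} to sample triangles, each of which is monochromatic with probability $K^{-2}$. Definition~\ref{def:est} combines these two ideas with the sign pattern of~\cite{vpk}.

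For $r=2$, the inequality of Theorem~\ref{thm:welch} is the Welch bound~\cite{welch}, in the form familiar from rank bounds for perturbed identity matrices~\cite{alon}. The inequalities usually called higher-order Welch bounds~\cite{datta} concern powers of pairwise inner products and are different from ours. Our proof uses the leverage score reweighting of Cohen et al.~\cite[Theorem 2]{cohen}. We need a slightly more precise form of it, which we derive from a log-determinant potential of the kind used by Barthe~\cite{barthe}. To handle adaptivity we use a classical principle of information-based complexity~\cite{tww}: under a Gaussian prior, adaptive linear measurements do no better than the best fixed ones.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge N\ge2$, $K\ge1$, and $[d]=\{1,\dots,d\}$. We write $(x)_r=x(x-1)\cdots(x-r+1)$ for real $x$, and $\one_C$ for the indicator vector of a set $C$. A Rademacher vector is uniform on $\{\pm1\}^d$. Tensors carry the entrywise inner product and its norm $\|\cdot\|_F$. For a tuple $\bj$, let $\nu(\bj)$ be the number of distinct values among its coordinates. Thus $\TA^{[r]}$ agrees with $\TA$ where $\nu(\bj)=r$ and is zero elsewhere, and $\TA^{[1]}$ is the diagonal part. The \emph{rank} of a tensor is the least number of outer products of vectors that sum to it.

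\begin{definition}[\textbf{$K$-query algorithm}]
A $K$-query algorithm makes $K$ queries of the form~\eqref{eq:query}. Each query, and the final output, is a measurable function of the earlier answers and of an independent random seed. In the lower bounds we also let each query choose which one of the $N$ modes is left uncontracted.
\end{definition}

\begin{definition}[\textbf{$(\epsilon,\delta)$-approximation}]
A random variable $Y$ is an $(\epsilon,\delta)$-approximation of $\xi$ if $\Pr(|Y-\xi|\le\epsilon|\xi|)\ge1-\delta$.
\end{definition}

The next lemma is the standard consequence of the inequalities of Chebyshev and Hoeffding.

\begin{lem}\label{lem:median}
If $E[Y]=\xi$ and $\Var(Y)\le\epsilon^2\xi^2/4$, then $Y$ is an $(\epsilon,1/4)$-approximation of $\xi$. The median of $\lceil8\ln(1/\delta)\rceil$ independent copies of $Y$ is an $(\epsilon,\delta)$-approximation of $\xi$.
\end{lem}

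The coefficients in our upper and lower bounds are, respectively,
\[
\rho_r:=\sum_{k=1}^K\frac{(n_k)_r}{(d)_r},\qquad \lambda_r:=\frac{K\,(d/K)_r}{(d)_r}.
\]
Note that $\rho_r$ is the probability that $r$ given distinct indices lie in a common block of the random partition.

\begin{lem}\label{lem:rho}
Let $2\le r\le N$ and $K\le d$.
\begin{enumerate}
\item[(a)] We have $\rho_r\le K^{1-r}$, and $\rho_r=0$ if $K\ge d/(r-1)$.
\item[(b)] If $K$ divides $d$, then $\rho_r=\lambda_r$. If $K\le d/r^2$, then $\rho_r\le(1+r^2K^2/d^2)\lambda_r$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $K(n_k-1)\le d-1$, we have $K(n_k-l)\le d-l$ for every $l\ge1$. Hence $(n_k)_r/(d)_r\le(n_k/d)K^{1-r}$, the left side being zero if $n_k<r$. Now sum over $k$. If $K\ge d/(r-1)$, then every $n_k$ is at most $r-1$.

(b) The first claim is immediate. For the second, put $m=d/K\ge r^2$ and $f(x)=(x)_r$. The numbers $n_k$ have mean $m$ and variance at most $1/4$, and $f''$ is nonnegative and nondecreasing on $[r-1,\infty)$. Taylor's theorem gives $\frac1K\sum_kf(n_k)\le f(m)+\frac18f''(m+1)$. Finally, $f(m+1)\le2f(m)$ and $m-r+2\ge m/2$, so
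\[
f''(m+1)\le\frac{r^2f(m+1)}{(m-r+2)^2}\le\frac{8r^2}{m^2}f(m).\qedhere
\]
\end{proof}

\section{The estimators and their analysis}\label{sec:analysis}

\subsection{Intuition}

Under independent repetition, every off-diagonal entry disturbs every query, and averaging divides its effect on the variance by $K$. In~\eqref{eq:est}, each diagonal entry is read by one query. An off-diagonal entry disturbs the estimate only when all its indices fall in one block. With $r$ distinct indices, this has probability at most $K^{1-r}$.

To see why this is optimal, note that a linear estimate of the trace has the form $\langle\TT,\TA\rangle$ with $\rank\TT\le K$. To read the diagonal correctly, $\TT$ must have ones on its diagonal, and the error is then governed by the off-diagonal entries of $\TT$. We show that low rank forces these entries to be as large, in sum of squares, as they are for a partition. A Gaussian prior extends the conclusion to all algorithms.

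\subsection{Diagonal entries estimator}

If $\nu(\bj)=2$, let $\bar\bj$ be the tuple obtained by exchanging the two values that occur in $\bj$.

\begin{theorem}\label{thm:diag}
The vector $\y$ of Definition~\ref{def:est} satisfies $E[\y]=\diag(\TA)$ and
\begin{equation}\label{eq:vardiag}
\Var(y_i)=\sum_{r=2}^N\rho_r\|\TA_i^{[r]}\|_F^2\le\sum_{r=2}^N\frac{\|\TA_i^{[r]}\|_F^2}{K^{r-1}} .
\end{equation}
For $p\ne q$,
\begin{equation}\label{eq:cov}
\Cov(y_p,y_q)=\rho_2\sum_{\substack{\bj\in\{p,q\}^N\\ \nu(\bj)=2,\ j_N=p}}a_{\bj}\,a_{\bar\bj}.
\end{equation}
\end{theorem}

\begin{proof}
For $\bj\in[d]^N$, let $I_{\bj}$ indicate that all coordinates of $\bj$ lie in one block, and put $\chi_{\bj}=\prod_{n=1}^{N-1}g^{(n)}_{j_n}g^{(n)}_{j_N}$. Both equal $1$ when $\nu(\bj)=1$. Expanding~\eqref{eq:est} therefore gives
\begin{equation}\label{eq:expand}
y_i-a_{i,\dots,i}=\sum_{\bj:\ j_N=i,\ \nu(\bj)\ge2}a_{\bj}I_{\bj}\chi_{\bj}.
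\end{equation}
The indicators are independent of the signs, and $E[I_{\bj}]=\rho_{\nu(\bj)}$. If $\nu(\bj)\ge2$, then $j_n\ne j_N$ for some $n$, so $E[\chi_{\bj}]=0$. This proves unbiasedness.

Let $\bj$ and $\bl$ be off-diagonal tuples. Then $E[\chi_{\bj}\chi_{\bl}]$ equals $1$ if
\begin{equation}\label{eq:symdiff}
\{j_n\}\,\triangle\,\{j_N\}=\{l_n\}\,\triangle\,\{l_N\}\qquad\text{for all }n\in[N-1],
\end{equation}
where $\triangle$ is the symmetric difference, and it equals $0$ otherwise. If $j_N=l_N$, condition~\eqref{eq:symdiff} says that $\bj=\bl$. So the terms of~\eqref{eq:expand} are uncorrelated, and~\eqref{eq:vardiag} follows, using Lemma~\ref{lem:rho}(a) for the inequality.

If $j_N=p\ne q=l_N$, condition~\eqref{eq:symdiff} says that each pair $(j_n,l_n)$ is $(p,q)$ or $(q,p)$. Equivalently, $\bj\in\{p,q\}^N$ and $\bl=\bar\bj$. In that case $I_{\bj}=I_{\bl}$ has mean $\rho_2$, which gives~\eqref{eq:cov}.
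\end{proof}

\begin{cor}\label{cor:diag}
Let $a_{i,\dots,i}\ne0$, and suppose that $K=d$ or
\[
K\ge2\max_{2\le r\le N}\left(\frac{4\|\TA_i^{[r]}\|_F^2}{\epsilon^2a_{i,\dots,i}^2}\right)^{1/(r-1)} .
\]
Then the median of $\lceil8\ln(1/\delta)\rceil$ independent copies of $y_i$ is an $(\epsilon,\delta)$-approximation of $a_{i,\dots,i}$.
\end{cor}

\begin{proof}
If $K=d$, the variance is zero. Otherwise the $r$-th term of~\eqref{eq:vardiag} is at most $2^{1-r}\epsilon^2a_{i,\dots,i}^2/4$. Sum over $r\ge2$ and apply Lemma~\ref{lem:median}.
\end{proof}

\subsection{Trace estimator}

\begin{theorem}\label{thm:trace}
The estimator $X$ of Definition~\ref{def:est} satisfies $E[X]=\tr(\TA)$ and
\begin{align}
\Var(X)&=\frac{\rho_2}{2}\sum_{\nu(\bj)=2}(a_{\bj}+a_{\bar\bj})^2+\sum_{r=3}^N\rho_r\|\TA^{[r]}\|_F^2\label{eq:vartr}\\
&\le2\rho_2\|\TA^{[2]}\|_F^2+\sum_{r=3}^N\rho_r\|\TA^{[r]}\|_F^2 .\notag
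\end{align}
\end{theorem}

\begin{proof}
Unbiasedness follows from Theorem~\ref{thm:diag}. Summing~\eqref{eq:vardiag} over $i$ and~\eqref{eq:cov} over ordered pairs gives
\[
\Var(X)=\sum_{r=2}^N\rho_r\|\TA^{[r]}\|_F^2+\rho_2\sum_{\nu(\bj)=2}a_{\bj}a_{\bar\bj}.
\]
This is~\eqref{eq:vartr}, because $\bj\mapsto\bar\bj$ is an involution. The inequality follows from $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\begin{cor}\label{cor:trace}
Let $\tr(\TA)\ne0$, and suppose that $K=d$ or
\[
K\ge2\max_{2\le r\le N}\left(\frac{8\|\TA^{[r]}\|_F^2}{\epsilon^2\tr(\TA)^2}\right)^{1/(r-1)} .
\]
Then the median of $\lceil8\ln(1/\delta)\rceil$ independent copies of $X$ is an $(\epsilon,\delta)$-approximation of $\tr(\TA)$.
\end{cor}

\begin{proof}
Argue as in Corollary~\ref{cor:diag}, using $\Var(X)\le2\sum_{r\ge2}K^{1-r}\|\TA^{[r]}\|_F^2$.
\end{proof}

\noindent\textbf{Note:} For $K=1$, Definition~\ref{def:est} is a single sample of the estimators in~\cite{vpk}, and every $\rho_r$ is $1$. The exact variances of $\bar y_i$ and $\bar X$ are therefore obtained from~\eqref{eq:vardiag} and~\eqref{eq:vartr} by replacing each $\rho_r$ with $1/K$. All terms are nonnegative and $\rho_r\le1/K$. Hence $\Var(y_i)\le\Var(\bar y_i)$ and $\Var(X)\le\Var(\bar X)$ for every tensor.

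\subsection{A Welch bound for tensors}

For a tensor $\TT$ of order $r$ and mode size $d$, define
\[
F(\TT):=\sum_{j_1,\dots,j_r\text{ pairwise distinct}}t_{j_1,\dots,j_r}^2 .
\]

\begin{theorem}\label{thm:welch}
Let $\TT$ have order $r\ge2$, mode size $d$ and rank at most $K$. Suppose that $|t_{i,\dots,i}|\ge1$ for all $i$.
\begin{enumerate}
\item[(a)] If $K\le d/r^2$, then $F(\TT)\ge K\,(d/K)_r\ge\frac12d^rK^{1-r}$.
\item[(b)] If $K<d/(r-1)$, then $F(\TT)\ge K^{1-r}$.
\end{enumerate}
\end{theorem}

For a balanced partition, the tensor $\sum_k\one_{C_k}^{\otimes r}$ attains the first bound in (a) when $K$ divides $d$. It has $F=0$ when $K\ge d/(r-1)$, so the range in (b) is sharp as well.

The difficulty is that $F$ ignores every entry with a repeated index. A lower bound on $\|\TT\|_F$, such as one obtained by flattening $\TT$ into a matrix, does not say where the mass lies. We instead remove one mode at a time. The first lemma controls a fibre of $\TT$ after $k$ of its coordinates have been discarded. The weights in its proof are a version of those in~\cite{cohen}.

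\begin{lem}\label{lem:delete}
Let $V\subseteq\R^d$ be a subspace of dimension at most $K$, let $k\ge1$ be an integer, and let $\kappa>K$. There are $p_1,\dots,p_d\in(0,1/k]$ with $\sum_ip_i\le\kappa$ such that, for all $\bv\in V$ and all $S\subseteq[d]$ with $|S|=k$,
\begin{equation}\label{eq:delete}
\sum_{j\notin S}v_j^2\ \ge\ \frac1k\sum_{i\in S}\Big(\frac1{p_i}-k\Big)v_i^2 .
\end{equation}
\end{lem}

\begin{proof}
Choose $\x_1,\dots,\x_d\in\R^K$ with $V=\{(\x_i^T\bc)_{i\in[d]}:\bc\in\R^K\}$. For $\eta>0$ and $\mathbf u\in(-\infty,0]^d$, set
\[
\M=\eta\mathbf I+\sum_ie^{u_i}\x_i\x_i^T,\qquad \Phi(\mathbf u)=\ln\det\M-\frac1k\sum_iu_i .
\]
Since $\Phi(\mathbf u)\ge K\ln\eta+\|\mathbf u\|_1/k$, the function $\Phi$ has a minimizer. At the minimizer put $w_i=e^{u_i}$ and $q_i=w_i\x_i^T\M^{-1}\x_i$. We have $\partial\Phi/\partial u_i=q_i-1/k$. So $q_i\le1/k$, with equality whenever $w_i<1$. Also $\sum_iq_i=K-\eta\tr(\M^{-1})\le K$. By the Cauchy--Schwarz inequality,
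\[
w_i(\x_i^T\bc)^2\le q_i\,\bc^T\M\bc=q_i\Big(\eta\|\bc\|_2^2+\sum_jw_j(\x_j^T\bc)^2\Big).
\]
Let $\eta\to0$ along a sequence on which all $w_i$ and $q_i$ converge. The limits satisfy $w_i\in[0,1]$, $q_i\in[0,1/k]$, $\sum_iq_i\le K$ and $(1-w_i)(1/k-q_i)=0$. Moreover, every $\bv\in V$ satisfies $w_iv_i^2\le q_ih$, where $h=\sum_jw_jv_j^2$.

Take $p_i=\min\{1/k,\ q_i+(\kappa-K)/d\}$. These numbers are positive, their sum is at most $\kappa$, and $p_i\ge q_i$. Therefore
\[
\sum_{j\notin S}v_j^2\ \ge\ h-\sum_{i\in S}w_iv_i^2\ \ge\ \sum_{i\in S}\Big(\frac1k-p_i\Big)h .
\]
An index with $p_i=1/k$ contributes zero both here and in~\eqref{eq:delete}. If $p_i<1/k$, then $w_i=1$, so $h\ge v_i^2/p_i$. Substituting this in each term gives~\eqref{eq:delete}.
\end{proof}

\begin{lem}\label{lem:induct}
Let $\TT$ have order $r\ge1$ and rank at most $K$, and let $\kappa>K$. There are numbers $p_{k,i}\in(0,1/k]$, for $k\in[r-1]$ and $i\in[d]$, such that $\sum_ip_{k,i}\le\kappa$ for each $k$ and
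\[
F(\TT)\ \ge\ \sum_{i=1}^dt_{i,\dots,i}^2\prod_{k=1}^{r-1}\Big(\frac1{p_{k,i}}-k\Big).
\]
\end{lem}

\begin{proof}
We use induction on $r$. For $r=1$ the two sides are equal. Let $r\ge2$, put $k=r-1$, and write $\TT=\sum_{\alpha=1}^K\mathbf u^{(1)}_\alpha\otimes\cdots\otimes\mathbf u^{(r)}_\alpha$. Apply Lemma~\ref{lem:delete} to the span $V$ of the vectors $\mathbf u_\alpha^{(r)}$, and call the resulting numbers $p_{k,i}$. Put $\omega_i=(1/p_{k,i}-k)^{1/2}$. For $b\in[k]$, define a tensor $\TT^{(b)}$ of order $k$ by
\[
t^{(b)}_{j_1,\dots,j_k}=\omega_{j_b}\,t_{j_1,\dots,j_k,j_b}.
\]
It has rank at most $K$: in each term of $\TT$, replace $\mathbf u^{(b)}_\alpha$ by $\boldsymbol\omega*\mathbf u^{(b)}_\alpha*\mathbf u^{(r)}_\alpha$ and drop the last factor.

For pairwise distinct $j_1,\dots,j_k$, the fibre $(t_{j_1,\dots,j_k,l})_{l\in[d]}$ belongs to $V$. Apply~\eqref{eq:delete} to it with $S=\{j_1,\dots,j_k\}$, and sum over all such tuples. This gives
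\[
F(\TT)\ge\frac1k\sum_{b=1}^kF(\TT^{(b)}).
\]
So $F(\TT)\ge F(\TT^{(b)})$ for some $b$. The squared diagonal entries of $\TT^{(b)}$ are $t_{i,\dots,i}^2(1/p_{k,i}-k)$, and the induction hypothesis for $\TT^{(b)}$ finishes the proof.
\end{proof}

The product in Lemma~\ref{lem:induct} is not convex in $(p_{k,i})_k$ when $r\ge3$, so Jensen's inequality does not apply. It does, however, lie above the one tangent plane that we need.

\begin{lem}\label{lem:tangent}
Let $s\ge1$ be an integer, let $m\ge(s+1)^2$, and let $p_k\in(0,1/k]$ for $k\in[s]$. Then
\[
\prod_{k=1}^s\frac{1/p_k-k}{m-k}\ \ge\ 1-\sum_{k=1}^sz_k,\qquad\text{where } z_k=\frac{m(mp_k-1)}{m-k}.
\]
\end{lem}

\begin{proof}
The left side is nonnegative, so we may assume that $\sum_kz_k<1$. We have $z_l>-1-l/(m-l)$ for each $l$, and
\[
\sum_{l=1}^s\frac l{m-l}\le\frac{s(s+1)}{2(m-s)}\le\frac12 .
\]
Hence $z_k<s+\frac12$ for each $k$. Fix $k$ and put $\beta=k/m\le s/(s+1)^2$. Then $\beta\le1/4$ and $\beta(z_k+1)\le1$. Since $mp_k=1+(1-\beta)z_k>0$, the $k$-th factor on the left equals
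\[
\frac{1-\beta z_k}{1+(1-\beta)z_k}.
\]
We claim that this is at least $e^{-z_k}$. Equivalently, $\psi(z_k)\ge0$, where $\psi(z)=(1-\beta z)(e^z-1)-z$.

We have $\psi(0)=\psi'(0)=0$, and $\psi''(z)=(1-2\beta-\beta z)e^z\ge0$ for $z\le2$. This proves the claim if $z_k\le2$. If $z=z_k>2$, then $1-\beta z\ge1/(z+1)$ and
\[
e^z-1\ge z+z^2\Big(\frac12+\frac z6+\frac{z^2}{24}\Big)\ge z(z+1),
\]
so again $\psi(z)\ge0$. The product is therefore at least $e^{-\sum_kz_k}\ge1-\sum_kz_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welch}]
(a) Put $m=d/K\ge r^2$ and fix $\kappa>K$. Apply Lemma~\ref{lem:induct} and use $t_{i,\dots,i}^2\ge1$. Then apply Lemma~\ref{lem:tangent}, with $s=r-1$, to each $i$. Since $\sum_i(mp_{k,i}-1)\le m(\kappa-K)$, we obtain
\[
F(\TT)\ \ge\ (m-1)_{r-1}\Big(d-(\kappa-K)\sum_{k=1}^{r-1}\frac{m^2}{m-k}\Big).
\]
Letting $\kappa\downarrow K$ gives $F(\TT)\ge d\,(m-1)_{r-1}=K(m)_r$. Finally, $(m)_r\ge m^r\big(1-\frac{r(r-1)}{2m}\big)\ge m^r/2$.

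(b) Let $V_n$ be the span of the mode-$n$ fibres of $\TT$, so $\dim V_n\le K$. We choose disjoint sets $B_1,\dots,B_{r-1}$ in turn. Let $R_n=[d]\setminus(B_1\cup\dots\cup B_{n-1})$. Take a matrix whose columns form a basis of the restriction of $V_n$ to $R_n$. Let $B_n\subseteq R_n$ index the rows of a full-size square submatrix with largest absolute determinant, with $B_n=\emptyset$ if the restriction is zero. Then $|B_n|\le K$, and Cramer's rule gives $|v_i|\le\sum_{j\in B_n}|v_j|$ for all $\bv\in V_n$ and $i\in R_n$.

Since $d>(r-1)K$, some index $i$ lies in none of the sets $B_n$. Applying the last inequality in modes $1,\dots,r-1$ gives
\[
1\le|t_{i,\dots,i}|\le\sum_{j_1\in B_1,\dots,j_{r-1}\in B_{r-1}}|t_{j_1,\dots,j_{r-1},i}|\le\sqrt{K^{r-1}F(\TT)},
\]
because every tuple in the sum has pairwise distinct coordinates.
\end{proof}

\subsection{Optimality of the estimators}

We first reduce arbitrary algorithms to tensors of low rank. Let $H$ be a linear space of order-$N$ tensors with zero diagonal, and let $\Pi$ be the orthogonal projection onto $H$. For $\tau>0$ and $\mu\in\R$, consider the random input
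\begin{equation}\label{eq:prior}
\TA=\mathcal D+\TB .
\end{equation}
Here $\mathcal D$ is diagonal with independent $\mathcal N(\mu/d,\tau^2)$ entries, and $\TB$ is an independent standard Gaussian vector in $H$.

\begin{lem}\label{lem:bayes}
Let $\boldsymbol\sigma\in\{\pm1\}^d$, let $\xi=\sum_i\sigma_ia_{i,\dots,i}$, and put
\begin{equation}\label{eq:v}
v=\inf_{\rank\TT\le K}\Big\{\tau^2\sum_i(t_{i,\dots,i}-\sigma_i)^2+\|\Pi\TT\|_F^2\Big\}.
\end{equation}
On the input~\eqref{eq:prior}, the output $\hat\xi$ of any $K$-query algorithm satisfies $E(\hat\xi-\xi)^2\ge v$. If $v>0$, then also $\Pr(|\hat\xi-\xi|\le u)\le u\sqrt{2/(\pi v)}$ for all $u>0$.
\end{lem}

\begin{proof}
Condition on the seed. Write $\TA=E[\TA]+\Gamma\TZ$, where $\TZ$ has independent standard Gaussian entries, $\Gamma=\tau\Pi_0+\Pi$, and $\Pi_0$ is the projection onto diagonal tensors. Let $U_k$ be the linear space of outer products that have the vectors of the $k$-th query in the contracted modes and an arbitrary vector in the free mode. The $k$-th answer is equivalent to the values $\langle\TT,\TA\rangle$ for $\TT\in U_k$. As $\Gamma$ is self-adjoint, it is equivalent to the projection of $\TZ$ onto $\Gamma U_k$.

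Let $W_k=\Gamma(U_1+\dots+U_k)$. We claim that, given the first $k$ answers, the component of $\TZ$ in $W_k$ is known and its component in $W_k^\perp$ is standard Gaussian. This holds for $k=0$. Suppose that it holds for $k$. The first $k$ answers determine $W_{k+1}$. The next answer then reveals exactly the component of $\TZ$ in $W_{k+1}\cap W_k^\perp$, which is conditionally independent of the component in $W_{k+1}^\perp$. This proves the claim.

Let $\mathcal L$ be the diagonal tensor with diagonal $\boldsymbol\sigma$, so that $\xi=E[\xi]+\langle\Gamma\mathcal L,\TZ\rangle$. Given all the answers, $\hat\xi$ is fixed and $\xi$ is Gaussian with variance
\[
\operatorname{dist}(\Gamma\mathcal L,W_K)^2=\min_{\TT\in U_1+\dots+U_K}\|\Gamma(\mathcal L-\TT)\|_F^2 .
\]
Every such $\TT$ has rank at most $K$, so this variance is at least $v$. Both conclusions follow, the second because the conditional density of $\xi$ is at most $(2\pi v)^{-1/2}$.
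\end{proof}

\begin{theorem}\label{thm:lower}
Let $2\le r\le N$. Suppose that a $K$-query algorithm estimates $\diag(\TA)$, or $\tr(\TA)$, with mean squared error at most $c\|\TA^{[r]}\|_F^2$ for every tensor of the form $\TA=\TA^{[1]}+\TA^{[r]}$.
\begin{enumerate}
\item[(a)] If $K\le d/r^2$, then $c\ge\lambda_r$.
\item[(b)] If $r=2$ and the target is the trace, then $c\ge2\lambda_2$.
\item[(c)] If $K<d/(r-1)$, then $c>0$.
\item[(d)] Let $r=N$ and $K\le d/(N^2N!)$, and require the guarantee only for symmetric tensors of the above form. Then $c\ge\frac12(N!)^{2-N}K^{1-N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We run the algorithm on the input~\eqref{eq:prior}, with $\mu=0$ and with $H$ chosen so that the guarantee applies. The mean squared error is then at most $c\,E\|\TB\|_F^2=c\dim H$. For the trace, Lemma~\ref{lem:bayes} bounds the error below by $v$ with $\boldsymbol\sigma=(1,\dots,1)$. For the diagonal, $\|\hat\y-\diag(\TA)\|_2^2$ is the average of $(\boldsymbol\sigma^T\hat\y-\boldsymbol\sigma^T\diag(\TA))^2$ over all sign vectors. So the error is at least the minimum of $v$ over $\boldsymbol\sigma$.

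Fix $\eta\in(0,1)$. Call $\TT$ \emph{admissible} if $\rank\TT\le K$ and $\max_i|t_{i,\dots,i}-\sigma_i|\le\eta$ for one of the sign vectors just considered. Suppose that $\|\Pi\TT\|_F^2\ge b(\eta)$ for all admissible $\TT$. Then $v\ge\min\{\tau^2\eta^2,b(\eta)\}$, and letting $\tau\to\infty$ gives
\begin{equation}\label{eq:master}
c\dim H\ge b(\eta).
\end{equation}
In each part we choose $H$, find $b(\eta)$, and let $\eta\to0$ in~\eqref{eq:master}.

For (a) and (c), let $H$ consist of the tensors supported on the positions $(j_1,\dots,j_r,j_r,\dots,j_r)$ with $j_1,\dots,j_r$ pairwise distinct. Then $\dim H=(d)_r$ and $\|\Pi\TT\|_F^2=F(\TT')$, where $t'_{j_1,\dots,j_r}=t_{j_1,\dots,j_r,j_r,\dots,j_r}$. Identifying modes multiplies the corresponding factors entrywise. So $\TT'$ has rank at most $K$, and it has the same diagonal as $\TT$. Theorem~\ref{thm:welch}, applied to $\TT'/(1-\eta)$, gives $b(\eta)=(1-\eta)^2K(d/K)_r$ in case (a) and $b(\eta)=(1-\eta)^2K^{1-r}$ in case (c).

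For (b), restrict the space just used, with $r=2$, to the tensors whose entries at $(p,q,\dots,q)$ and $(q,p,\dots,p)$ agree. Now $\dim H=d(d-1)/2$ and $\|\Pi\TT\|_F^2=\sum_{p\ne q}s_{p,q}^2$, where $\mathbf S$ is the symmetric part of the matrix $\TT'$. The quadratic form of $\mathbf S$ vanishes on the kernel of $\TT'$, which has dimension at least $d-K$. So $\mathbf S$ has at most $K$ positive eigenvalues, and $(1-\eta)d\le\tr(\mathbf S)\le\sqrt K\|\mathbf S\|_F$. We may therefore take $b(\eta)=(1-\eta)^2d^2/K-(1+\eta)^2d$. This gives $c\ge2(d/K-1)/(d-1)=2\lambda_2$.

For (d), let $H$ consist of the symmetric tensors supported where $\nu(\bj)=N$, so $\dim H\le d^N/N!$. Then $\|\Pi\TT\|_F^2=F(\TT^{\mathrm{sym}})$, where $\TT^{\mathrm{sym}}$ is the average of $\TT$ over all permutations of its modes. This tensor has the same diagonal as $\TT$ and rank at most $N!K$. Theorem~\ref{thm:welch}(a) gives $b(\eta)=\frac12(1-\eta)^2d^N(N!K)^{1-N}$.
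\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditions are sufficient by Theorems~\ref{thm:diag} and~\ref{thm:trace}. For necessity, restrict the guarantee to the tensors $\TA^{[1]}+\TA^{[r]}$ and apply parts (a) and (b) of Theorem~\ref{thm:lower}. Here $\lambda_r=\rho_r$ by Lemma~\ref{lem:rho}(b).
\end{proof}

Theorem~\ref{thm:lower}(c) and Lemma~\ref{lem:rho}(a) also settle the cost of exact computation.

\begin{cor}
On the class of tensors with $\TA^{[s]}=0$ for $2\le s<r$, computing the trace or the diagonal without error takes exactly $\lceil d/(r-1)\rceil$ queries.
\end{cor}

We turn to relative error, the criterion used in~\cite{vpk}. For $2\le r\le N$ and $\gamma>0$, let $\mathfrak C_r(\gamma)$ be the class of tensors such that
\[
\TA^{[s]}=0\ \text{ for }2\le s<r,\qquad \|\TA^{\off}\|_F\le\gamma\,|\tr(\TA)| .
\]
The first condition is vacuous for $r=2$. At constant failure probability, Theorem~\ref{thm:vpk} gives the bound $O(\gamma^2/\epsilon^2)$ on this class for every $r$.

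\begin{theorem}\label{thm:complexity}
Let $0<\epsilon\le1/60$. Let $K^*$ be the least $K\ge1$ for which some $K$-query algorithm gives an $(\epsilon,1/4)$-approximation of $\tr(\TA)$ for every $\TA\in\mathfrak C_r(\gamma)$. Then
\[
\frac12\min\Big\{\frac d{r^2},\ \Big(\frac{\gamma}{80\epsilon}\Big)^{2/(r-1)}\Big\}\ \le\ K^*\ \le\ \Big\lceil\min\Big\{\frac d{r-1},\ \Big(\frac{3\gamma}{\epsilon}\Big)^{2/(r-1)}\Big\}\Big\rceil .
\]
\end{theorem}

\begin{proof}
On $\mathfrak C_r(\gamma)$, Theorem~\ref{thm:trace} and Lemma~\ref{lem:rho}(a) give $\Var(X)\le2K^{1-r}\gamma^2\tr(\TA)^2$, and $\Var(X)=0$ if $K\ge d/(r-1)$. The upper bound follows from Lemma~\ref{lem:median}.

For the lower bound, consider a successful algorithm with $K\le d/(2r^2)$. Use the input~\eqref{eq:prior} with the space $H$ from the proof of Theorem~\ref{thm:lower}(a), and with
\[
\mu=\frac{10\,d^{r/2}}{\gamma},\qquad \tau=\frac{\mu}{10\sqrt d}.
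\]
By the inequalities of Chebyshev and Markov, each of the events $|\tr(\TA)-\mu|>\mu/2$ and $\|\TB\|_F>5d^{r/2}$ has probability at most $1/25$. Outside these events, $\TA\in\mathfrak C_r(\gamma)$ and $|\tr(\TA)|\le3\mu/2$. So the error is at most $3\epsilon\mu/2$ with probability at least $\frac34\cdot\frac{23}{25}>\frac23$. Lemma~\ref{lem:bayes}, with all $\sigma_i=1$, now gives
\begin{equation}\label{eq:vupper}
v\le4\epsilon^2\mu^2 .
\end{equation}

Let $\TT$ have rank at most $K$. If $|t_{i,\dots,i}|<1/2$ for at least $d/2$ indices, then the first term in~\eqref{eq:v} is at least $\tau^2d/8=\mu^2/800$. Otherwise, restrict $\TT'$ in every mode to the $n>d/2$ indices with $|t_{i,\dots,i}|\ge1/2$. Since $K\le n/r^2$, Theorem~\ref{thm:welch}(a) shows that the second term in~\eqref{eq:v} is at least $\frac18n^rK^{1-r}$. Hence
\[
v\ge\min\Big\{\frac{\mu^2}{800},\ \frac{d^r(2K)^{1-r}}{16}\Big\}.
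\]
As $4\epsilon^2<1/800$, inequality~\eqref{eq:vupper} forces $d^r(2K)^{1-r}/16\le400\,\epsilon^2d^r/\gamma^2$. This is the same as $(2K)^{r-1}\ge(\gamma/(80\epsilon))^2$.
\end{proof}

\section{Comparison on dense tensors}\label{sec:compare}

The variances are known exactly, so we compare the estimators by formula; no simulations were run. Let $K$ divide $d$, and let all off-diagonal entries have absolute value $1$. Exactly $(d/K)^{N-1}-1$ terms of~\eqref{eq:expand} are nonzero, so
\begin{equation}\label{eq:dense}
\Var(y_i)=(d/K)^{N-1}-1,\qquad\text{whereas}\qquad\Var(\bar y_i)=\frac{d^{N-1}-1}{K}.
\end{equation}
The same formulas hold on average for random off-diagonal entries with unit second moment. The ratio of the two variances is at least $K^{N-2}$. Table~\ref{tab:ratio} evaluates it for the mode size and orders used in the experiments of~\cite{vpk}.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
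\toprule
 & $K=2$ & $K=4$ & $K=10$ & $K=20$\\
\midrule
$N=2$ & 1.01 & 1.03 & 1.10 & 1.24\\
$N=3$ & 2.00 & 4.01 & 10.10 & 20.83\\
$N=4$ & 4.00 & 16.00 & 100.10 & 403.23\\
\bottomrule
\end{tabular}
\caption{The ratio $\Var(\bar y_i)/\Var(y_i)$ from~\eqref{eq:dense} for $d=100$. Both estimators use $K$ queries.}
\label{tab:ratio}
\end{table}

For Gaussian entries, no algorithm improves on~\eqref{eq:dense}.

\begin{cor}
Let $K\le d/N^2$, and let the off-diagonal entries of $\TA$ be independent $\mathcal N(0,1)$ variables. For every $K$-query algorithm, the supremum of $E\|\hat\y-\diag(\TA)\|_2^2$ over all fixed diagonals is at least $d\big((d/K)^{N-1}-1\big)$. The estimator $\y$ attains this value when $K$ divides $d$.
\end{cor}

\begin{proof}
Repeat the argument leading to~\eqref{eq:master}, with $H$ the space of all tensors with zero diagonal and with the supremum in place of $c\dim H$. Each tuple $\bj$ defines a partition $P$ of $[N]$ into classes of modes on which its coordinates agree. Identifying the modes of $\TT$ within each class gives a tensor $\TT_P$ of order $|P|$ and rank at most $K$, with the same diagonal. Put $m=d/K$. For admissible $\TT$, Theorem~\ref{thm:welch}(a) and the identity $\sum_P(m)_{|P|}=m^N$ give
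\[
\|\Pi\TT\|_F^2=\sum_{|P|\ge2}F(\TT_P)\ge(1-\eta)^2K\sum_{|P|\ge2}(m)_{|P|}=(1-\eta)^2\,d\,(m^{N-1}-1).
\]
Now let $\eta\to0$. Attainment follows from~\eqref{eq:dense}.
\end{proof}

\section{Conclusion \& open questions}\label{sec:conclusion}

An off-diagonal entry with $r$ distinct indices can be suppressed at the rate $K^{-(r-1)}$, and for $K\le d/r^2$ no algorithm guarantees a faster rate. One non-adaptive linear estimator attains all these rates at once. Its constants are optimal when $K$ divides $d$ and $K\le d/N^2$. Three questions remain.

\emph{a)} Our sharp lower bound covers $K\le d/r^2$, and the error vanishes for $K\ge d/(r-1)$. Between these values we do not have a matching bound. Does the first inequality of Theorem~\ref{thm:welch}(a) hold throughout this range?

\emph{b)} Theorem~\ref{thm:complexity} concerns constant failure probability. We have not shown that the factor $\ln(1/\delta)$ in Corollaries~\ref{cor:diag} and~\ref{cor:trace} is necessary.

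\emph{c)} For symmetric tensors, Theorem~\ref{thm:lower}(d) gives the right power of $K$ but leaves the best constant undetermined.

\end{document}
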